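# Optimal Training Resource Allocation under Concept Drift for Arbitrary Concept Durations and Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that retrains a machine learning (ML) model after every sudden concept change must decide when to spend a limited compute budget. Beytur, Vikalo, Chan and de Veciana showed that, among static policies and for convex loss curves, front-loading is always optimal exactly when concept durations have Decreasing Mean Residual Life (DMRL). We solve the allocation problem for every duration distribution with finite mean, for random learning curves that need be neither convex nor monotone, and over all causal policies. One index, independent of the budget, yields an optimal threshold policy for every budget, and it solves a convex quadratic program. Under DMRL, front-loading remains optimal in this generality. For every smooth distribution outside DMRL, there is an interval on which any nonzero allocation profile is the unique optimum for some convex loss. We also give explicit solutions for broad classes of durations, and an explicit policy within a factor of two of optimal for all durations and convex losses.

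## 1 Introduction

The cost of an ML model does not end when it enters service. The data it sees may change abruptly, and each change erases part of the benefit of earlier training. Compute spent just after a change improves the model sooner. Compute spent later is spent only on concepts that have already survived for some time, and these may be the ones worth learning.

Beytur et al. [4] formalized this trade-off. Concepts have i.i.d. durations, training runs at an adjustable rate of at most $M$, and time-average loss is minimized under a time-average budget. Their main theorem concerns static policies, which repeat one schedule in every concept, and convex decreasing loss curves. It states that front-loading, which trains at full speed and then stops, is optimal for all such curves and all budgets if and only if the durations are DMRL.

That theorem does not identify the optimum for lognormal, Pareto-type or hyperexponential durations. It also excludes learning curves with plateaus, and providers that watch the loss while they train. This paper removes all three restrictions.

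### 1.1 Related Works

Outside DMRL, [4] determines the optimum only for linear loss under Increasing Mean Residual Life (IMRL). It also asserts that IMRL always forces an initial idle period when the budget binds. Section 4 shows that this assertion needs a further condition. Later studies of budgeted retraining [6, 14] compare policies empirically. We know of no later solution of the control problem in [4].

Our methods have several sources. Defining an index as a critical price follows Whittle [18], and ordering optimizers by price follows Topkis [17]. Mixing two policies to meet one constraint is standard [3]. The link between nested optimal sets and isotonic regression is classical [7, 8], and underlies ironing in one variable [10, 16] and in several [2]. Our observation is that the speed limit and causality together define a lattice on which the training objective is modular.

The explicit solutions optimize one level at a time, as in the inverse-allocation method of Nöldeke and Samuelson [11] and the slope-by-slope treatment of ski rental [9]. Theorem 4 uses a stopping-time version of the interval dominance argument of Quah and Strulovici [12, 13]. Augias [5] recently combined [11] and [12] to iron non-concave deterministic objectives under a monotonicity constraint. The rank function in Theorem 3 is the reciprocal of the Gittins index from queueing, whose relation to aging was studied by Aalto, Ayesta and Righter [1].

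### 1.2 Contributions

1. **All durations and learning curves.** A budget-independent index gives an optimal causal policy for every budget. It solves a convex program even when the loss is not convex (Theorem 1).

2. **A stronger front-loading theorem.** Under DMRL, front-loading dominates without convexity, monotonicity or the restriction to static policies. For smooth durations outside DMRL, optimal allocations can have arbitrary shape on an interval (Theorem 2).

3. **Explicit policies.** For convex curves, a closed-form index is within a factor of two of optimal for all durations, and is exactly optimal under a condition strictly weaker than DMRL (Theorem 3). For decreasing hazard rates we give an exact solution for non-convex curves as well (Theorem 4).

Section 2 describes the model. Section 3 gives the general solution and the front-loading theorem. Section 4 derives the explicit policies, and Section 5 concludes. Complete proofs are in Appendix A.

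## 2 A Framework for Causal Resource Allocation under Sudden Concept Drift

A concept lasts for a random time $Y>0$ with distribution function $F$ and mean $\mu<\infty$. Write

$$S(t)=\mathbb P(Y>t),\qquad R(t)=\int_t^\infty S(s)\,ds,\qquad y_{\max}=\sup\{t:S(t)>0\},$$

with $S(\infty)=R(\infty)=0$. The mean residual life is $m=R/S$ on $[0,y_{\max})$. The duration is DMRL if $m$ is non-increasing, and IMRL if $m$ is non-decreasing. When $Y$ has a density $f$, its hazard rate is $h=f/S$.

Let $G(x)$ be the loss after $x$ units of training work on the current concept. Let $\mathcal F_x$ describe what the provider has observed after that much work. Our standing assumptions are as follows.

- $G$ is a random continuous non-negative function with $\mathbb E[\sup_xG(x)]<\infty$.
- The filtration $(\mathcal F_x)_{x\ge0}$ is complete and right-continuous.
- $Y$ is independent of the curve and the observations.
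- Successive concepts are i.i.d. copies of these objects, and work is reset to zero at each change.

The provider may observe the loss exactly, with noise, or not at all. We call the last case, where the filtration is trivial, the *static setting*. There $G$ can be replaced by $\bar g=\mathbb E[G]$. The model of [4] is the static setting with $\bar g$ convex and decreasing.

We call $G$ *regular* if its paths are locally absolutely continuous and the marginal improvement $w=-G'$ satisfies $\mathbb E\int_0^\infty|w|\,dx<\infty$. Convex non-increasing curves are regular.

**Definition 1 (Rules and causal policies).** A *rule* is a process $X(t)$, the work completed by concept age $t$, such that each $X(t)$ is an $(\mathcal F_x)$-stopping time and

$$X(0)=0,\qquad 0\le X(t+s)-X(t)\le Ms\quad(s,t\ge0).$$

Its allocation is $e=X'$. It is *front-loading* if $X(t)=\min\{Mt,\xi\}$ for a stopping time $\xi\in[0,\infty]$. A *causal policy* selects the rule for each concept as a measurable function of all earlier concepts and of independent random numbers. A *mixture* selects the rules i.i.d.

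The stopping-time condition says that the decision to go beyond work level $x$ uses only what is known at that level.

## 3 Optimizing Resource Allocation for Arbitrary Concept Durations

**Budget and objective.** Work costs $\sigma_e$ per unit. A policy is *feasible* for a budget $B>0$ if the limit superior of its time-average spending is almost surely at most $B$. A feasible policy is *optimal* if its time-average loss converges almost surely to a constant $L^*$, and the time-average loss of every feasible causal policy has limit superior at least $L^*$ almost surely.

**Reduction to one concept.** The expected loss and work of a rule over one concept are

$$J(X)=\mathbb E\int_0^\infty G(X(t))S(t)\,dt,\qquad C(X)=\mathbb E[X(Y)]=\mathbb E\int_0^\infty e(t)S(t)\,dt.$$

By the renewal-reward theorem, a mixture is feasible exactly when its mean value of $C$ is at most $B_1=B\mu/\sigma_e$. Its time-average loss is its mean value of $J/\mu$. For a price $\nu\ge0$, put

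$$K_\nu(X)=J(X)+\nu C(X),\qquad D(\nu)=\inf_XK_\nu(X).$$

**Lemma 1 (Lower bound for causal policies).** *For each $\nu\ge0$, the time-average loss of any feasible causal policy has limit superior at least $(D(\nu)-\nu B_1)/\mu$ almost surely. If a minimizer $X$ of $K_\nu$ has $C(X)=B_1$, then repeating $X$ is optimal, and every optimal mixture almost surely draws a minimizer of $K_\nu$.*

The proof applies a martingale law of large numbers across concepts and appears in Appendix A.2.

### 3.1 The Optimal Index

Let $W=\{(t,x):0<x\le Mt\}$ be the set of reachable pairs of age and positive work. We write $|\cdot|$ for the Lebesgue measure of a set.

**Definition 2 (Index policy).** An *index* is a random function $\Theta:W\to[0,\infty]$ such that $\Theta(t,x)$ is $\mathcal F_x$-measurable and

$$\Theta(t+s,x)\ \ge\ \Theta(t,x)\ \ge\ \Theta(t+s,x+Ms)\qquad(s\ge0).\tag{1}$$

Its *threshold rule* at price $\nu$ is

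$$X^\Theta_\nu(t)=\bigl|\{x\in(0,Mt]:\Theta(t,x)>\nu\}\bigr|.$$

The rule $X^\Theta_{\nu-}$ is defined with $\ge$ in place of $>$. Given a budget, let $\nu^*=\inf\{\nu\ge0:C(X_\nu^\Theta)\le B_1\}$. The *$\Theta$-policy* repeats $X_0^\Theta$ if $\nu^*=0$. Otherwise it mixes $X^\Theta_{\nu^*}$ and $X^\Theta_{\nu^*-}$ so that the mean work is $B_1$. An index is *optimal* if $X_\nu^\Theta$ minimizes $K_\nu$ for every $\nu>0$.

An index thus rises during idling and falls during full-speed training. Each unit of work is bought when its index first exceeds the price.

**Lemma 2 (Meeting the budget).** *Suppose $K_\nu(X_\nu^\Theta)\le D(\nu)+\Delta$ for all $\nu>0$, where $\Delta<\infty$. Then for every budget the $\Theta$-policy is well defined and feasible, and its time-average loss is at most $(D(\nu^*)-\nu^*B_1+\Delta)/\mu$.*

The proof is in Appendix A.3. We can now state the main result.

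**Theorem 1 (Optimality of an index policy).** *Let the duration distribution, learning curve and filtration be arbitrary, subject to the standing assumptions.*

*(a) There is a jointly measurable optimal index $\Gamma$. For every budget, the $\Gamma$-policy is optimal among all causal policies, and*

$$L^*=\max_{\nu\ge0}\frac{D(\nu)-\nu B_1}{\mu}.$$

*(b) Suppose $G$ is regular, and let $n>0$. Among jointly measurable indices with values in $[0,n]$, the index $\min\{\Gamma,n\}$ minimizes the convex quadratic functional*

$$Q(\Theta)=\frac12\,\mathbb E\iint_W\Theta(t,x)^2\,dx\,dF(t)-\mathbb E\iint_W\Theta(t,x)\,w(x)S(t)\,dx\,dt.\tag{2}$$

*Conversely, for any minimizer $\Theta$, the rule $X^\Theta_\nu$ minimizes $K_\nu$ for every $\nu\in[0,n)$.*

The proof rests on the fact that replacing two rules by their pointwise maximum and minimum preserves both total loss and total work. Details are in Appendix A.4.

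When $f>0$ and the integral below is finite, completing the square shows that minimizing (2) amounts to minimizing

$$\mathbb E\iint_W\Bigl(\Theta(t,x)-\frac{w(x)}{h(t)}\Bigr)^2f(t)\,dx\,dt.$$

The optimal index is therefore the least-squares fit of the myopic ratio $w/h$, subject to (1) and causality. In the static setting this is a bivariate isotonic regression in work $x$ and idle time $t-x/M$. On a finite grid, such regressions can be solved exactly [15].

### 3.2 The Scope of Front-Loading

**Theorem 2 (Front-loading dichotomy).**

*(a) Let $Y$ be DMRL. For every rule there is a mixture of front-loading rules that costs no more and has the same time-average loss, simultaneously for every curve $G$. For every curve, filtration and budget, a mixture of at most two front-loading rules is optimal among all causal policies.*

*(b) If $Y$ is not DMRL, then in the static setting there are an exponentially decaying curve and a budget for which no mixture of front-loading rules is optimal.*

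*(c) Suppose $Y$ is not DMRL and has a density that is continuously differentiable on $(0,y_{\max})$. Then there is an interval $[a,b]$, with $a<b$, that has the following property in the static setting. For every measurable $e_0:[a,b]\to[0,M]$ with positive integral, there are a convex non-increasing $\bar g\ge0$ and a budget for which an optimal static allocation exists, and every such allocation equals $e_0$ almost everywhere on $[a,b]$.*

Part (a) replaces delay by a probability of stopping, chosen to preserve the long-run distribution of completed work. Part (c) constructs a loss curve from the desired allocation. The proof is in Appendix A.5.

In particular, among smooth duration distributions, a bang-bang optimum (one using only the rates $0$ and $M$) exists for all convex non-increasing losses and all budgets if and only if $Y$ is DMRL. Likewise, either one switch always suffices or no finite number of switches does.

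## 4 Explicit Policies beyond DMRL

Define the *rank* of a concept of age $t<y_{\max}$ by

$$\rho(t)=\inf_{b\in(t,\infty]}\frac{R(t)-R(b)}{S(t)-S(b)},$$

where a zero denominator gives $+\infty$. Put $\rho(t)=0$ for $t\ge y_{\max}$. Taking $b=\infty$ shows that $\rho\le m$. The next theorem shows that the rank takes over the role of the mean residual life outside DMRL.

**Theorem 3 (The rank policy).** *Let $Y$ be arbitrary. Suppose the paths of $G$ are convex and non-increasing, and $w(x)=-G'(x+)$ is $\mathcal F_x$-measurable. Then*

$$\widehat\Gamma(t,x)=\inf_{0<y\le x}\ \sup_{0\le z\le t-x/M}w(y)\,\rho(z+y/M)$$

*is an index with the following properties.*

*(a) Suppose that, on every path,*

$$x\mapsto w(x)\rho(z+x/M)\quad\text{is non-increasing for each }z\ge0.\tag{3}$$

*Then $\widehat\Gamma$ is optimal, and*

$$\widehat\Gamma(t,x)=w(x)\sup_{x/M\le s\le t}\rho(s).\tag{4}$$

*(b) With or without (3), and for every budget, the time-average loss $\widehat L$ of the $\widehat\Gamma$-policy satisfies*

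$$\widehat L-L^*\ \le\ \frac1\mu\,\mathbb E\int_0^\infty\bigl[G(Mt)-G(\infty)\bigr]S(t)\,dt\ \le\ L^*-\mathbb E[G(\infty)].$$

*In particular, $\widehat L\le2L^*$, and $\widehat L-L^*\to0$ uniformly in the budget as $M\to\infty$.*

The proof, in Appendix A.6, finds the best purchase time for each unit of work and then bounds the delay needed to respect the speed limit.

**Corollary 1 (Cases of exact optimality).** *In the setting of Theorem 3, condition (3) holds in each of the following cases.*

*(i) $Y$ is DMRL. Then $\widehat\Gamma(t,x)=w(x)m(x/M)$, with $m=0$ from $y_{\max}$ onward.*

*(ii) $Y$ has a density and, for some $\lambda\ge0$, the function $\exp(\lambda t)f(t)$ is non-decreasing on $(0,\infty)$ while $\exp(\lambda x/M)w(x)$ is non-increasing.*

Case (i) recovers the front-loading policy of [4]. Case (ii) covers every lognormal, Lomax and phase-type distribution for curves proportional to $\exp(-\beta x)$, once $\beta M$ exceeds a constant determined by the distribution. These claims are verified in Appendix A.7.

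For decreasing hazard rates, neither convexity nor a condition on $M$ is needed.

**Theorem 4 (Decreasing hazard rates).** *Suppose $Y$ has a density whose hazard rate is non-increasing on $(0,\infty)$, and $G$ is regular. Fix $\nu>0$. For $z\ge0$ and a stopping time $\xi\in[0,\infty]$, let*

$$H_z(\xi)=\mathbb E\int_0^\xi\bigl[w(y)S(z+y/M)-\nu f(z+y/M)\bigr]dy.$$

*(a) There are maximizers $\xi_z$ of $H_z$, for $z>0$, that are non-decreasing in $z$. The rule*

$$X(t)=\bigl|\{x\in(0,Mt):x<\xi_{t-x/M}\}\bigr|$$

*minimizes $K_\nu$.*

*(b) In the static setting, with $w=-\bar g'$ and $z=t-x/M$, an optimal index is*

$$\Gamma(t,x)=\left[\ \sup_{b\in(x,\infty]}\ \min_{0\le a\le x}\frac{\int_a^bw(y)S(z+y/M)\,dy}{\int_a^bf(z+y/M)\,dy}\ \right]^+.\tag{5}$$

The control problem thus separates into one stopping problem for each amount $z$ of accumulated idle time. The proof is in Appendix A.8.

**Example (Heavy-tailed durations).** In the static setting, take $S(t)=(1+t)^{-\alpha}$ with $\alpha>1$, $\bar g(x)=\exp(-x)$ and $M\ge1$. Here $m(t)=(1+t)/(\alpha-1)$, so $Y$ is IMRL. Also $\rho(t)=1/h(t)=(1+t)/\alpha$, so (3) holds. By (4), the optimal rule is

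$$X(t)=\min\bigl\{Mt,\ [\ln(\kappa(1+t))]^+\bigr\},\qquad\kappa=\frac1{\alpha\nu}.$$

As $\kappa$ ranges over $(0,\infty)$, its cost increases continuously and strictly through $(0,M\mu)$, so this covers every $B<M\sigma_e$. Strict convexity of $\bar g$ makes it the unique optimal static rule. At $\kappa=1$ we have $C=J=1/\alpha$, which corresponds to the budget $B_0=\sigma_e(\alpha-1)/\alpha$. Three conclusions follow.

- The optimal allocation is eventually $1/(1+t)$, so it is not bang-bang.
- It begins with an idle period if and only if $B<B_0$. The idling theorem of [4] therefore fails as stated for $B_0\le B<M\sigma_e$.
- Front-loading can be worse by an unbounded factor. At budget $B_0$, its total work $\xi$ satisfies $\int_0^\xi S(x)\,dx\le\int_0^\xi S(x/M)\,dx\le1/\alpha$, so $\xi\le\alpha^{1/(\alpha-1)}-1<2$. Its loss thus exceeds $\exp(-2)$, whereas $L^*=(\alpha-1)/\alpha\to0$ as $\alpha\downarrow1$.

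## 5 Conclusion

Budgeted training under renewal drift has an optimal index policy for every duration distribution and every learning curve in our framework. DMRL is exactly the condition under which that policy can always be taken to front-load. In full generality the index is characterized by an optimization problem, while Theorems 3 and 4 make it explicit in broad cases. We have assumed that the distributions are known and have not treated deployment scheduling. We do not claim that the factor of two in Theorem 3 is sharp.

## A Technical Appendices

### A.1 Preliminaries

**Regions.** Call a random set $A\subseteq W$ a *region* if its indicator is an index, and put $X_A(t)=|\{x:(t,x)\in A\}|$. We check that $X_A$ is a rule.

If $(t,x')\in A$ and $0<x<x'$, then (1) gives first $(t-(x'-x)/M,x)\in A$ and then $(t,x)\in A$. Each section at fixed $t$ is therefore an interval with endpoints $0$ and $X_A(t)$. The two inequalities in (1) give $X_A(t)\le X_A(t+s)\le X_A(t)+Ms$. Finally,

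$$\{X_A(t)<x\}=\bigcup_{q\in\mathbb Q\cap(0,x)}\{(t,q)\notin A\}\in\mathcal F_x,$$

so $X_A(t)$ is a stopping time. In particular, threshold rules are rules. Conversely, every rule $X$ arises from the region $\{(t,x)\in W:x<X(t)\}$.

For regular $G$, integrating over each section gives

$$J(0)-K_\nu(X_A)=\mathbb E\iint_Aw(x)S(t)\,dx\,dt-\nu\,\mathbb E\iint_Adx\,dF(t).\tag{6}$$

**Purchase times.** For a rule $X$, let $T(x)=\inf\{t:X(t)>x\}$, with $\inf\emptyset=\infty$. Then $X(t)>x$ if and only if $t>T(x)$. The function $T$ is right-continuous and adapted, and $T(x)-x/M$ is non-negative and non-decreasing. By Fubini's theorem,

$$C(X)=\mathbb E\int_0^\infty S(T(x))\,dx,\tag{7}$$

and, for regular $G$,

$$J(0)-K_\nu(X)=\mathbb E\int_0^\infty\bigl[w(x)R(T(x))-\nu S(T(x))\bigr]dx.\tag{8}$$

**Lattice operations and limits.** Countable suprema and infima of rules are rules, because the filtration is right-continuous. Both $J$ and $C$ integrate a function of the current value of $X$, so

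$$K_\nu(X\vee\tilde X)+K_\nu(X\wedge\tilde X)=K_\nu(X)+K_\nu(\tilde X).\tag{9}$$

By dominated convergence, $K_{\nu_n}(X_n)\to K_\nu(X)$ whenever $X_n\to X$ pointwise and $\nu_n\to\nu$. Since $0\le C\le M\mu$, the function $D$ is Lipschitz. Hence

$$K_{\nu_n}(X_n)-D(\nu_n)\longrightarrow K_\nu(X)-D(\nu).\tag{10}$$

**Existence of minimizers.** We use the argument behind the Hahn decomposition. Put $\varepsilon(X)=K_\nu(X)-D(\nu)\ge0$. By (9), $\varepsilon(X\vee\tilde X)\le\varepsilon(X)+\varepsilon(\tilde X)$. Choose rules $X_k$ with $\varepsilon(X_k)\le2^{-k}$. Then (10) gives $\varepsilon(\sup_{k>n}X_k)\le2^{-n}$, and a second application gives $\varepsilon(\inf_n\sup_{k>n}X_k)=0$. Thus every $K_\nu$ has a minimizer.

### A.2 Proof of Lemma 1

Let $V_i$ be the accumulated loss in concept $i$ plus $\nu$ times the work done in it. Then

$$0\le V_i\le U_i:=Y_i\bigl(\sup_xG_i(x)+\nu M\bigr),$$

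and the $U_i$ are i.i.d. and integrable. Let $\mathcal H_i$ be generated by the policy's random numbers and the concepts before $i$. Concept $i$ is independent of $\mathcal H_i$, so $\mathbb E[V_i\mid\mathcal H_i]\ge D(\nu)$. For each $k>0$ it follows that

$$\mathbb E[V_i\wedge k\mid\mathcal H_i]\ge D(\nu)-\mathbb E(U_1-k)^+.$$

Apply the strong law for bounded martingale differences and let $k\to\infty$. This gives $\liminf_nn^{-1}\sum_{i\le n}V_i\ge D(\nu)$ almost surely.

Since $(Y_1+\dots+Y_n)/n\to\mu$, feasibility bounds the limit superior of the average work per concept by $B_1$. Subtracting $\nu$ times the work proves the lower bound along the concept endpoints.

A minimizer with $C(X)=B_1$ attains this bound. Any optimal mixture then has mean $J$ equal to $D(\nu)-\nu B_1$ and mean $C$ at most $B_1$. Its mean $K_\nu$ is at most $D(\nu)$, so it almost surely draws a minimizer. ∎

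### A.3 Proof of Lemma 2

We have $X^\Theta_q\uparrow X_\nu^\Theta$ as $q\downarrow\nu$, and $X^\Theta_q\downarrow X^\Theta_{\nu-}$ as $q\uparrow\nu$. Thus $c(\nu)=C(X_\nu^\Theta)$ is non-increasing and right-continuous, with left limit $C(X^\Theta_{\nu-})$. By (10), the assumed inequality also holds for $X^\Theta_{\nu-}$ at price $\nu>0$, and for $X_0^\Theta$ at price zero.

Since $\nu c(\nu)\le D(\nu)+\Delta\le J(0)+\Delta$, the price $\nu^*$ is finite. Right-continuity gives $c(\nu^*)\le B_1$. If $\nu^*>0$, then $c(\nu^*-)\ge B_1$, so the required mixture exists.

In both cases, $\nu^*$ times the mean work equals $\nu^*B_1$. The mean of $J$ is therefore at most $D(\nu^*)+\Delta-\nu^*B_1$. ∎

### A.4 Proof of Theorem 1

**(a)** Let $q<r$, and let $X$ and $\tilde X$ minimize $K_q$ and $K_r$, respectively. By (9),

$$\begin{aligned}K_q(X\vee\tilde X)-K_q(X)&=K_q(\tilde X)-K_q(X\wedge\tilde X)\\&=\bigl[K_r(\tilde X)-K_r(X\wedge\tilde X)\bigr]-(r-q)\bigl[C(\tilde X)-C(X\wedge\tilde X)\bigr]\le0.\end{aligned}$$

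So $X\vee\tilde X$ minimizes $K_q$.

Choose a minimizer $X_q$ for each positive rational $q$, and put $\overline X_q=\sup_{r\in\mathbb Q,\,r\ge q}X_r$. By the preceding observation and (10), $\overline X_q$ minimizes $K_q$. These rules are non-increasing in $q$. Define

$$\Gamma(t,x)=\sup\{q\in\mathbb Q_{>0}:\overline X_q(t)>x\},\qquad\sup\emptyset=0.$$

This is a countable supremum of the jointly measurable indices $q\,\mathbf 1\{x<\overline X_q(t)\}$, so it is a jointly measurable index. Its threshold rule is $X_\nu^\Gamma=\lim_{q\downarrow\nu}\overline X_q$, which minimizes $K_\nu$ by (10). Lemma 1 and Lemma 2 with $\Delta=0$ now give the remaining claims.

**(b)** For $0\le\Theta\le n$ we have

$$\Theta=\int_0^n\mathbf 1\{\Theta>\nu\}\,d\nu,\qquad\tfrac12\Theta^2=\int_0^n\nu\,\mathbf 1\{\Theta>\nu\}\,d\nu.$$

Fubini's theorem applies in (2), since $\iint_Wdx\,dF=M\mu$ and $\mathbb E\iint_W|w|S\,dx\,dt<\infty$. Together with (6), it yields

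$$Q(\Theta)=\int_0^n\bigl[K_\nu(X_\nu^\Theta)-J(0)\bigr]d\nu\ \ge\ \int_0^n\bigl[D(\nu)-J(0)\bigr]d\nu.$$

Equality holds for $\min\{\Gamma,n\}$. Hence any minimizer $\Theta$ has $K_\nu(X_\nu^\Theta)=D(\nu)$ for almost every $\nu<n$. Approaching any $\nu\in[0,n)$ from above through such prices and using (10) completes the proof. ∎

### A.5 Proof of Theorem 2

**(a)** For $s<y_{\max}$,

$$\frac{R(s+z)}{R(s)}=\exp\Bigl(-\int_s^{s+z}\frac{dv}{m(v)}\Bigr)$$

if $s+z<y_{\max}$, and the ratio is zero otherwise. Under DMRL it is non-increasing in both $s$ and $z$.

Given a rule $X$ with purchase times $T$, define

$$p(x)=\frac{R(T(x))}{R(x/M)}\quad(x<My_{\max}),\qquad p(x)=0\quad\text{otherwise}.$$

Because $T(x)-x/M$ is non-decreasing, $p$ is non-increasing. It is also adapted, right-continuous and $[0,1]$-valued. For $u\in(0,1)$, let $\xi_u=\inf\{x:p(x)\le u\}$. Then $\{\xi_u>x\}=\{p(x)>u\}$, so $X^u(t)=\min\{Mt,\xi_u\}$ is a front-loading rule. On every sample path and for every $x\ge0$,

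$$\int_0^1\!\!\int_0^\infty\mathbf 1\{X^u(t)>x\}S(t)\,dt\,du=p(x)R(x/M)=R(T(x))=\int_0^\infty\mathbf 1\{X(t)>x\}S(t)\,dt.$$

The two measures on work levels have the same tails and the same total mass $\mu$, so they coincide. Integrating $G$ and taking expectations gives $\int_0^1J(X^u)\,du=J(X)$.

By (7), $\int_0^1C(X^u)\,du=\mathbb E\int_0^\infty p(x)S(x/M)\,dx$. Wherever $p(x)>0$,

$$p(x)S(x/M)=S(T(x))\,\frac{m(T(x))}{m(x/M)}\le S(T(x)).$$

So the mixture with uniform $u$ costs at most $C(X)$.

It follows that if $X$ minimizes $K_q$, so does $X^u$ for almost every $u$. We may therefore choose every $X_q$ in Appendix A.4 to be front-loading. Countable suprema and infima preserve this form, so both rules of the resulting $\Gamma$-policy are front-loading.

**(b)** Choose $a<b<y_{\max}$ and $\nu$ with $m(a)<\nu<m(b)$. Choose $\epsilon>0$ with $\exp(-\epsilon Ma)m(b)>\nu$, and let $\bar g(x)=\exp(-\epsilon x)/\epsilon$. For a static minimizer $X$ of $K_\nu$, set

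$$\psi(t)=\int_t^\infty\exp(-\epsilon X(s))S(s)\,ds-\nu S(t).$$

If an allocation $\tilde e$ differs from $e$ only on a bounded set, the derivative of $K_\nu$ in the direction $\tilde e-e$ is $-\int\psi\,(\tilde e-e)\,dt$. Hence $e=M$ almost everywhere on $\{\psi>0\}$, and $e=0$ almost everywhere on $\{\psi<0\}$.

Suppose $X(t)=\min\{Mt,\xi\}$. Since $m$ is right-continuous, $\psi\le S\cdot(m-\nu)<0$ just to the right of $a$. This forces $\xi\le Ma$. But then $\psi\ge S\cdot(\exp(-\epsilon Ma)m-\nu)>0$ just to the right of $b$, where $e=0$. This contradiction shows that no front-loading rule minimizes $K_\nu$.

Take any minimizer $X$. It has $C(X)>0$, since otherwise the zero rule would also be a minimizer. Set $B_1=C(X)$ and apply Lemma 1.

**(c)** We first find the interval. Since $m'=hm-1$ and $Y$ is not DMRL, some $t_0\in(0,y_{\max})$ has $m_0h(t_0)>1$, where $m_0=m(t_0)$. Also

$$\int_{t_0}^{y_{\max}}(m_0h-1)S\,dt=m_0S(t_0)-R(t_0)=0.$$

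So there is a first $t_1\in(t_0,y_{\max})$ with $m_0h(t_1)=1$. On $[t_0,t_1)$ we have $(R-m_0S)'=(m_0h-1)S>0$, hence $m\ge m_0$ and $hm>1$. Since $h(t_1)<h(t_0)$ and $h'$ is continuous, $h'<0$ on some interval $[a,b]\subset(t_0,t_1)$.

Because $h(b)m(b)>1$, there is a finite $d>b$ with $c_1:=S(b)/(R(b)-R(d))<h(b)$. Define

$$c(t)=\begin{cases}h(a),&t<a,\\h(t),&a\le t\le b,\\c_1,&b<t\le d,\\0,&d<t\le\infty,\end{cases}\qquad\psi(t)=\int_t^\infty c(s)S(s)\,ds-S(t).$$

The function $c$ is non-increasing, and $\psi=0$ on $[a,b]$. Let $e=e_0$ on $[a,b]$ and $e=M\mathbf 1\{\psi>0\}$ elsewhere. Let $X$ be the corresponding rule, let $T$ be its purchase times, and put

$$\bar g(x)=\int_x^\infty c(T(y))\,dy.$$

This is finite because $T(y)\ge y/M$. It is non-negative, non-increasing and convex.

If $y<X(t)$, then $T(y)<t$ and $c(T(y))\ge c(t)$. If $y>X(t)$, then $T(y)>t$ and $c(T(y))\le c(t)$. Both inequalities for $c$ are strict when $t\in(a,b)$. Therefore $X(t)$ minimizes $y\mapsto\bar g(y)+c(t)y$ over $y\ge0$, uniquely when $t\in(a,b)$.

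For any static rule $\tilde X$ with allocation $\tilde e$, Fubini's theorem gives

$$K_1(\tilde X)=\int_0^\infty\bigl[\bar g(\tilde X(t))+c(t)\tilde X(t)\bigr]S(t)\,dt-\int_0^\infty\psi(t)\tilde e(t)\,dt.$$

The rule $X$ minimizes the first integral and maximizes the second. So it minimizes $K_1$, and every minimizer agrees with it on $(a,b)$. Set $B_1=C(X)>0$ and apply Lemma 1. ∎

### A.6 Proof of Theorem 3

The inequalities (1) are immediate from the definition of $\widehat\Gamma$. For measurability, write $\widehat\Gamma(t,x)=\inf_{y\le x}w(y)k(y)$, where $k$ is deterministic and finite. This equals the infimum, over positive rationals $r$, of $r\inf\{w(y):y\le x,\ k(y)<r\}$. Since $w$ is monotone, each inner infimum over a nonempty set can be taken along a fixed sequence. So $\widehat\Gamma(t,x)$ is $\mathcal F_x$-measurable.

**One unit of work.** Fix a path and $x>0$. For $q>0$, put $\varphi_q(t)=w(x)R(t)-qS(t)$. This function is upper semicontinuous on the compact interval $[x/M,\infty]$, so it has a smallest maximizer $t_0$. By the definition of $\rho$, whenever $S(t)>0$,

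$$w(x)\rho(t)\ge q\iff\varphi_q(t)\ge\varphi_q(b)\ \text{ for all }b\in(t,\infty].$$

Let $\theta_q=\inf\{t\ge x/M:w(x)\rho(t)\ge q\}$. No $t<t_0$ belongs to this set. If $S(t_0)>0$, then $\theta_q=t_0$. Otherwise $\theta_q=\infty$ and $\varphi_q(\theta_q)=0=\varphi_q(t_0)$. In both cases $\theta_q$ maximizes $\varphi_q$.

Now let $q\downarrow\nu>0$. Since $S$ is right-continuous, the decreasing limit

$$\theta(x)=\inf\{t\ge x/M:w(x)\rho(t)>\nu\}$$

maximizes $\varphi_\nu$ on $[x/M,\infty]$. Every rule has $T(x)\ge x/M$, so (8) gives

$$J(0)-D(\nu)\le\mathbb E\int_0^\infty\bigl[w(x)R(\theta(x))-\nu S(\theta(x))\bigr]dx.\tag{11}$$

**The threshold rule.** Let $\widehat T(x)=\inf\{t\ge x/M:\widehat\Gamma(t,x)>\nu\}$. The purchase times of $X_\nu^{\widehat\Gamma}$ lie between $\widehat T(x)$ and $\widehat T(x+)$. They therefore equal $\widehat T(x)$ for all but countably many $x$, and we may use $\widehat T$ in (8).

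**(a)** Under (3), the infimum defining $\widehat\Gamma$ is attained at $y=x$. This proves (4) and gives $\widehat T=\theta$. By (8) and (11), the threshold rule minimizes $K_\nu$.

**(b)** Taking $y=x$ in the infimum shows that $\widehat T\ge\theta$. Next suppose $s\ge x/M$ and $w(x)\rho(s)>\nu$. At age $t=s+x/M$, the choice $z=s-y/M$ is available for every $y\le x$. Since $w(y)\ge w(x)$, we get $\widehat\Gamma(t,x)\ge w(x)\rho(s)>\nu$. Hence

$$\theta(x)\le\widehat T(x)\le\theta(x)+x/M.$$

As $S$ is non-increasing, $S(\widehat T)\le S(\theta)$ and $R(\theta)-R(\widehat T)\le\int_0^{x/M}S\,dt$. By (8) and (11),

$$K_\nu(X_\nu^{\widehat\Gamma})-D(\nu)\le\mathbb E\int_0^\infty w(x)\int_0^{x/M}S(t)\,dt\,dx=\mathbb E\int_0^\infty\bigl[G(Mt)-G(\infty)\bigr]S(t)\,dt.$$

The right side does not depend on $\nu$, so Lemmas 1 and 2 give the first inequality. The second holds because $G(X(t))\ge G(Mt)$ for every rule. The limit as $M\to\infty$ follows by dominated convergence. ∎

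### A.7 Proof of Corollary 1

**(i)** Under DMRL, $R(b)\le m(t)S(b)$ for $b>t$. Hence $R(t)-R(b)\ge m(t)(S(t)-S(b))$, and $\rho=m$. Both factors in (3) are then non-negative and non-increasing, and (4) gives the formula.

**(ii)** Here $S>0$ everywhere. Since $1/S$ is non-decreasing, so is $\exp(\lambda t)h(t)$. The quantity $\eta(t)=1/\rho(t)$ is the supremum, over $b>t$, of the $S$-weighted average of $h$ on $(t,b)$. Letting $b\downarrow t$ shows that $\eta(t)\ge h(t)$ for $t>0$.

Fix $\delta>0$. On $(t,t+\delta]$ we have $h\le\exp(\lambda\delta)h(t+\delta)\le\exp(\lambda\delta)\eta(t+\delta)$. The weighted average of $h$ on any interval $(t+\delta,b)$ is at most $\eta(t+\delta)$. Combining these bounds gives $\eta(t)\le\exp(\lambda\delta)\eta(t+\delta)$. So $\exp(-\lambda t)\rho(t)$ is non-increasing. Evaluating it at $t=z+x/M$ and multiplying by $\exp(\lambda x/M)w(x)$ proves (3).

For lognormal and Lomax distributions, $f'/f$ is bounded below, so a suitable $\lambda$ exists. A phase-type density has the form $u^\top\exp(tA)v$, where $u$, $v$ and $A+\lambda I$ are entrywise non-negative for large $\lambda$. Then $\exp(\lambda t)f(t)$ is non-decreasing. For curves proportional to $\exp(-\beta x)$, the condition on $w$ is $\beta M\ge\lambda$. ∎

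### A.8 Proof of Theorem 4

**(a)** For a jointly measurable region $A$ and $z\ge0$, the set $\{x:(z+x/M,x)\in A\}$ is an interval starting at zero. Its length $\xi_z^A$ is a stopping time, by the argument in Appendix A.1. Substituting $t=z+x/M$ in (6) gives

$$J(0)-K_\nu(X_A)=\int_0^\infty H_z(\xi_z^A)\,dz.\tag{12}$$

Conversely, any non-decreasing family of stopping times defines a region $\{(t,x)\in W:x<\xi_{t-x/M}\}$. It therefore suffices to construct a non-decreasing, left-continuous family of maximizers.

Each $H_z$ is bounded, satisfies the analogue of (9) on stopping times, and is continuous under pointwise limits. The existence argument of Appendix A.1, applied to $-H_z$, gives a maximizer.

Let $z<z'$, let $\xi$ maximize $H_z$, and let $\zeta$ be any stopping time. Write $a_z(x)$ for the integrand of $H_z$, and put

$$k(x)=\frac{S(z'+x/M)}{S(z+x/M)}\in(0,1].$$

Since $h$ is non-increasing, $k$ is non-decreasing and $a_{z'}\ge k\,a_z$. With $x_u=\inf\{x\ge0:k(x)>u\}$, we obtain

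$$\begin{aligned}H_{z'}(\xi\vee\zeta)-H_{z'}(\zeta)&\ge\mathbb E\int_{\xi\wedge\zeta}^\xi k(x)a_z(x)\,dx\\&=\int_0^1\Bigl[H_z(\xi)-H_z\bigl(\xi\wedge(\zeta\vee x_u)\bigr)\Bigr]du\ \ge\ 0.\end{aligned}\tag{13}$$

Choose a maximizer $\zeta_q$ of $H_q$ for each positive rational $q$. By (13) and induction, $\zeta_{q_1}\vee\dots\vee\zeta_{q_n}$ maximizes $H_{q_n}$ whenever $q_1<\dots<q_n$. Put $\xi_0=0$ and $\xi_z=\sup_{q<z}\zeta_q$ for $z>0$. For every stopping time $\zeta$,

$$|H_q(\zeta)-H_z(\zeta)|\le\Bigl(\mathbb E\int_0^\infty|w|\,dx+2\nu M\Bigr)\sup_{t\ge0}|S(q+t)-S(z+t)|.$$

The right side tends to zero as $q\to z$, because $S$ is uniformly continuous. Exhausting the rationals in $(0,z)$ by finite sets now shows that $\xi_z$ maximizes $H_z$. With (12), this proves (a).

**(b)** In the static setting, $H_z$ is a continuous function on $[0,\infty]$. Let $\xi_z$ now denote its smallest maximizer. If $\zeta<\xi_z$, then the last inequality of (13), with $\xi=\xi_z$, is strict, because $x_u=0$ for $u<k(0)$. Thus $\zeta$ does not maximize $H_{z'}$ for any $z'>z$. So $\xi_z$ is non-decreasing in $z$.

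The denominators in (5) are positive, since a non-increasing hazard rate cannot vanish when $Y$ is finite. For $\nu>0$ we therefore have

$$\Gamma(t,x)>\nu\iff H_z(b)>\max_{0\le a\le x}H_z(a)\ \text{ for some }b>x\iff\xi_z>x.$$

Hence every set $\{\Gamma>\nu\}$ with $\nu>0$ is a region, which shows that $\Gamma$ is an index. By (12), each of these threshold rules minimizes the corresponding $K_\nu$. ∎
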